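# Dimension-Free and Finite-Sample Convergence of Fast Kernel-Based Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

FastKICA is an approximate Newton-like method for Independent Component Analysis (ICA) that minimises the Hilbert-Schmidt Independence Criterion (HSIC). It is known to converge quadratically in the population setting, within an unspecified neighbourhood of the solution. We show that this neighbourhood contains a spectral-norm ball whose radius does not depend on the number of sources $m$, and we extend the guarantee to $n$ empirically whitened observations. Once $n$ exceeds $m^2$ by a polylogarithmic factor, with high probability the algorithm converges from every point of the ball to a single estimate with spectral-norm error $O(\sqrt{(m+\log n)/n})$. Each step obeys a quadratic error bound plus a linear term, whose coefficient is $m/\sqrt n$ up to logarithms. A lower bound shows that this coefficient is sharp up to logarithms. The sources need neither densities nor non-zero kurtosis.

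**Index Terms**

Independent component analysis, HSIC, Newton-like methods, basin of attraction, finite-sample analysis.

## I. Introduction

In ICA, one observes linear mixtures of independent sources and seeks to undo the mixing [1]. Contrasts built on a fixed statistic, such as the kurtosis, are blind to some non-Gaussian sources. Kernel dependence measures [2], [3] and the related characteristic function criterion [4] do not have this defect, but they are harder to optimise.

Shen, Jegelka and Gretton [5] proposed FastKICA, which minimises the sum of pairwise HSIC values over the orthogonal group using a diagonal approximate Hessian. Their main result [5, Corollary 1] is local quadratic convergence to a correct unmixing matrix. It assumes exact expectations and gives no estimate of the region of convergence. On finite samples, their experiments suggest only a linear rate.

Several neighbouring results hold for a fixed number of sources. Local convergence of FastICA is analysed in [6], [7], and its empirical fixed points in [8], under a non-degeneracy condition linking the sources to the chosen nonlinearity. Asymptotic theory for minimisers of characteristic function and distance covariance contrasts is developed in [9]–[11]. Other provable algorithms based on characteristic functions appear in [12], [13].

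For growing $m$, the closest work is that of Auddy and Yuan [14]. They prove a minimax lower bound of order $\sqrt{m/n}$ for the columnwise error, even for sub-Gaussian sources, and show that low-degree polynomial estimators need about $m^2$ samples. They attain these orders with a deflation algorithm that includes its own initialisation, but that requires kurtoses bounded away from zero. To our knowledge, no finite-sample convergence theorem is available for FastKICA.

In the present study we strengthen [5, Corollary 1] in three ways, leaving the iteration unchanged.

1. Quadratic convergence holds in the spectral norm, with a radius and a constant independent of $m$ (Theorem 1). Every output may thus begin with a fixed level of interference.
2. On a single sample of size $m^2\operatorname{polylog}(m)$, convergence holds simultaneously from all starting points in such a ball (Theorem 2). For $\log n\le m$, the spectral-norm error of the limit has the order of the columnwise lower bound of [14]. No condition on the kurtosis is needed.
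3. The linear term in the finite-sample rate is sharp up to logarithms (Theorem 3). This establishes the loss of quadratic convergence observed in [5].

The main difficulty is that each entry of the HSIC gradient involves all $m$ outputs, so entrywise estimates lose powers of $m$. We instead write the gradient as a covariance matrix and bound it as an operator.

Section II recalls the model and the algorithm, and Section III treats the contrast at independence. Section IV contains the convergence theorems and Section V the lower bound. The longer estimates are in the appendices.

## II. Preliminaries: ICA, HSIC and the FastKICA Iteration

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. Derivatives of matrix functions are measured as multilinear maps in the spectral norm. Scalar functions act entrywise, and $\odot$ is the entrywise product. The operation $\operatorname{off}$ sets the diagonal to zero, so that $\|\operatorname{off}M\|\le2\|M\|$.

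### A. The Model and Whitening

Let $s\in\mathbb R^m$, $m\ge2$, have independent entries with zero mean and unit variance. We observe $n\ge3$ independent copies of $As$, where $A$ is invertible.

Let $P$ be either the law of $s$ or the empirical measure of the source samples, with expectation $\mathbb E_P$ and cross-covariance matrix $\operatorname{Cov}_P$. When the two cases must be distinguished, we drop the subscript and give empirical quantities a hat.

Let $V$ be any matrix that whitens $As$ under $P$. Put $\Sigma=\operatorname{Cov}_P(s,s)$ and $S=\Sigma^{-1/2}$. Then $X^*:=VA\Sigma^{1/2}$ lies in the orthogonal group $O(m)$, and the outputs at $X\in O(m)$ are

$$y=X^\top VA(s-\mathbb E_Ps)=U^\top(s-\mathbb E_Ps),\qquad U=SX^{*\top}X.\tag{1}$$

In the population setting, $S=I$ and $X^*$ is a correct unmixing matrix. The other correct unmixing matrices are obtained by relabelling the sources and changing their signs.

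### B. The Contrast in Fourier Features

As in [5], the kernel is $\phi(x-x')=\exp(-(x-x')^2/2\lambda^2)$. Let $t,u$ be independent $N(0,\lambda^{-2})$ variables, and set $f_t(x)=\cos tx+\sin tx$. Then $\phi(x-x')=\mathbb E_tf_t(x)f_t(x')$. The sum of the pairwise HSIC values therefore takes the Fourier form (cf. [4])

$$H=\tfrac12\mathbb E_{t,u}\|\Gamma_{t,u}\|_{\rm F}^2,\qquad \Gamma_{t,u}=\operatorname{off}\operatorname{Cov}_P(f_t(y),f_u(y)).\tag{2}$$

For maps $h,k:\mathbb R^m\to\mathbb R^m$ and a matrix $B$, define

$$T_P(h,k;B)=\operatorname{Cov}_P\big(h\odot B(k-\mathbb E_Pk),\,s\big).$$

Let $\tau_{ij}$ be the derivative of $H$ when $y_i$ is moved in the direction $y_j$, as in [5, (19)]. Differentiating (2) gives

$$\tau=2\,\mathbb E_{t,u}\,T_P\big(f_t'(y),f_u(y);\Gamma_{t,u}\big)\,U.\tag{3}$$

A point of $O(m)$ is critical for $H$ exactly when $\tau$ is symmetric.

### C. The Approximate Newton-like Step

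Write $\langle a,b\rangle=\mathbb E_ta(t)b(t)$, and put

$$a_i(t)=\mathbb E_Pf_t'(y_i),\qquad b_i(t)=\operatorname{Cov}_P(f_t(y_i),y_i),$$

$$p_i=(\alpha_i,\zeta_i,\gamma_i)=(\langle a_i,a_i\rangle,\langle b_i,b_i\rangle,\langle a_i,b_i\rangle).\tag{4}$$

For centred $y_i$ with independent copy $y_i'$, these three numbers are the expectations of $-\phi''(y_i-y_i')$, $y_iy_i'\phi(y_i-y_i')$ and $y_i'\phi'(y_i-y_i')$. Inserting $\phi'$ and $\phi''$ shows that the approximate Hessian entries of [5, (33)] are

$$\Delta_{ij}=\Delta(p_i,p_j):=2(\alpha_i\zeta_j+\zeta_i\alpha_j-2\gamma_i\gamma_j).\tag{5}$$

FastKICA, with exact Gram matrices, iterates the map

$$\mathcal A(X)=X\exp\Omega,\qquad \Omega_{ij}=\frac{\tau_{ij}-\tau_{ji}}{\Delta_{ij}}\quad(i\ne j),\qquad\Omega_{ii}=0.\tag{6}$$

Since the kernel is translation invariant, translating $y$ does not change $H$, $\tau$ or $p_i$. We may therefore evaluate (2)–(5) at $y=U^\top s$, and we regard them as functions of an arbitrary $U\in\mathbb R^{m\times m}$.

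## III. Curvature of the Contrast at Independence

The diagonal form of the Hessian at independence is due to [5]. Its positivity is deduced there from the strictness of the minimum. A strict minimum can be degenerate in general, so we give a direct proof, using Stein's classical characterisation of the Gaussian law.

**Lemma 1:** Consider the population setting, with finite fourth moments. Then $\tau(I)=0$, and for every skew-symmetric $\Xi$,

$$\mathrm D(\tau_{ij}-\tau_{ji})(I)[\Xi]=-\Delta_{ij}(I)\,\Xi_{ij}.\tag{7}$$

Moreover, $\Delta_{ij}(I)>0$ unless $s_i$ and $s_j$ are both Gaussian.

*Proof:* Independence gives $\Gamma_{t,u}(I)=0$, and hence $\tau(I)=0$. Put $G_{ij}=a_i(t)b_j(u)-b_i(t)a_j(u)$. For $i\ne j$ and $B$ with zero diagonal, independence also gives

$$\mathrm D\Gamma_{t,u}(I)[\Xi]_{ij}=-G_{ij}\Xi_{ij},\qquad T(f_t'(s),f_u(s);B)_{ij}=a_i(t)b_j(u)B_{ij}.\tag{8}$$

Thus $\mathrm D\tau_{ij}(I)[\Xi]=-2(\alpha_i\zeta_j-\gamma_i\gamma_j)\Xi_{ij}$, which yields (7).

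By (5), $\Delta_{ij}=2\mathbb E_{t,u}G_{ij}^2$. If this vanishes, then $G_{ij}\equiv0$ by continuity. Both $a_j(u)/u$ and $b_j(u)/u$ tend to $1$ as $u\to0$, so $a_i\equiv b_i$. Separating the even and odd parts in $t$ shows that the characteristic function $\varphi$ of $s_i$ satisfies $\varphi'(t)=-t\varphi(t)$. Hence $s_i$ is Gaussian, and by symmetry so is $s_j$. ■

We henceforth assume that the population values satisfy

$$\min_{i\ne j}\Delta_{ij}(I)\ge\delta>0.\tag{9}$$

By Lemma 1, such a $\delta$ exists whenever at most one source is Gaussian. It is independent of $m$ if, for example, the source laws come from a fixed finite list.

## IV. Convergence of FastKICA

### A. Main Results

Let $\mathcal N_r=\{X\in O(m):\|X-X^*\|\le r\}$. Below, $r$ and $C$ are positive constants that depend only on $\lambda$, $\delta$ and a moment bound $K$. The value of $C$ may change between occurrences.

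**Theorem 1 (Population setting):** Assume (9) and $\mathbb Es_i^{16}\le K$ for all $i$. There are $r,C$ such that, for every $m$ and every $X\in\mathcal N_r$, the step (6) is well defined and

$$\|\mathcal A(X)-X^*\|\le C\|X-X^*\|^2\le\tfrac12\|X-X^*\|.$$

For the finite-sample result, let $c_0\ge5$ be the absolute constant of Lemma 3 below, and put

$$\eta=\frac{m(\log n)^{c_0}}{\sqrt n},\qquad\sigma=\sqrt{\frac{m+\log n}{n}}.$$

Note that $\sigma\le\eta/\log^4n$, and that small $\eta$ forces $n$ to be large.

**Theorem 2 (Finite samples):** Assume (9) and $\mathbb E\exp(|s_i|/K)\le2$ for all $i$. There are $r,C$ such that, if $\eta\le r$, the following hold with probability at least $1-1/n$.

(a) The empirical contrast has exactly one critical point $\widehat X$ in $\mathcal N_r$. It is a nondegenerate local minimum, and

$$\|\widehat X-X^*\|+\|\widehat X^\top VA-I\|\le C\sigma.$$

(b) The map $\widehat{\mathcal A}$ is well defined on $\mathcal N_r$ and maps it into itself. For all $X\in\mathcal N_r$,

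$$\|\widehat{\mathcal A}(X)-\widehat X\|\le C\big(\|X-\widehat X\|+\eta\big)\|X-\widehat X\|\le\tfrac12\|X-\widehat X\|.\tag{10}$$

One sample is used for the whitening and for all iterations. Since (10) is uniform in $X$, the starting point may be computed from that sample as well.

**Remark 1:** The spectral norm cannot be replaced by the largest column error. Take identically distributed non-Gaussian sources, $m\ge3$, $X^*=I$ and $X=I-\frac2m\mathbf 1\mathbf 1^\top$. Each column of $X$ is within $2/\sqrt m$ of the correct one. The population matrix $\tau$ commutes with all permutations and is therefore symmetric. Thus $X$ is a critical point, although it does not separate the sources. □

### B. Estimates for the Newton-like Direction

For $\omega\ge1$, we call a map *$\omega$-elementary of degree $q\in\{0,1,2\}$* if it has the form

$$h(s)=\cos(Q^\top s+\theta\mathbf 1)\odot(\Xi_1^\top s)\odot\dots\odot(\Xi_q^\top s),$$

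where $\|Q\|\le\omega$, $\|\Xi_j\|\le1$ and $\theta\in[0,2\pi]$. The identity map is an example. The next two lemmas are proved in Appendices A and B.

**Lemma 2:** If $\mathbb Es_i^{16}\le K$ for all $i$, then all $\omega$-elementary $h,k$ satisfy

$$|\mathbb Eh|_\infty\le C,\qquad\|\operatorname{Cov}(h,k)\|\le C\omega^4,\qquad\|T(h,k;B)\|\le C\omega^4\|B\|.$$

**Lemma 3:** There is an absolute constant $c_0\ge5$ with the following property. Suppose that $\mathbb E\exp(|s_i|/K)\le2$ for all $i$, and that $\eta\le1/C$. Then both statements below hold with probability at least $1-1/n$.

(a) For all $\omega\ge1$, all $\omega$-elementary $h,k$ whose degrees sum to at most two, and all $\|B\|\le1$, the empirical versions of

$$\mathbb Eh,\qquad\operatorname{Cov}(h,k),\qquad\operatorname{Cov}(h,s),\qquad T(h,k;B)\tag{11}$$

differ from the population versions by at most $C\omega^{c_0}\eta$, in Euclidean or spectral norm.

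(b) $\|\widehat\Sigma-I\|\le C\sigma$ and $\mathbb E_{t,u}\|\widehat\Gamma_{t,u}(I)\|^2\le C\sigma^2$.

These bounds carry over to the step (6).

**Lemma 4:** Under the hypotheses of Theorem 1, there is a $C^2$ map $\Omega$ on $\{\|U-I\|\le1\}$ that agrees with (6) for $\|U-I\|\le1/C$ and satisfies $\|\mathrm D^j\Omega\|\le C$ for $j=0,1,2$. Under the hypotheses of Theorem 2, for $\eta\le1/C$ and on the event of Lemma 3, the same is true of $\widehat\Omega$, and

$$\|\mathrm D^j(\widehat\Omega-\Omega)\|\le C\eta\quad(j=0,1,2),\qquad\|\widehat\Omega(I)\|\le C\sigma.\tag{12}$$

In both settings, the denominators in (6) lie in $[\delta/2,C]$ for $\|U-I\|\le1/C$.

*Proof:* Put $\omega=1+2|t|+2|u|$. We have $f_t^{(l)}(x)=\sqrt2\,t^l\cos(tx-\pi/4+l\pi/2)$. The derivative of $f_t^{(l)}(U^\top s)$ in the direction $\Xi$ is $f_t^{(l+1)}(U^\top s)\odot\Xi^\top s$. Also, $(b_i(t))_i$ is the diagonal of $\operatorname{Cov}_P(f_t(y),s)U$.

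By the product rule, the derivatives of $\Gamma_{t,u}$, $\tau$ and $p=(p_i)_i$ up to order two are therefore built from a bounded number of the quantities (11). All moments of $\omega$ are finite. Lemma 2 thus bounds $\tau$, $p$ and their first two derivatives by $C$, where $p$ carries the maximum norm. Lemma 3(a) bounds the corresponding empirical deviations by $C\eta$. By (3), Lemma 3(b) and the Cauchy–Schwarz inequality, $\|\widehat\tau(I)\|\le C\sigma$.

It remains to control the entrywise division in the spectral norm. We use a standard device from the theory of Schur multipliers [15]. Choose $R\le C$ with $|p_i(I)|\le R$ for all $i$. Choose a smooth, compactly supported, symmetric function $\Psi(p,p')$ on $\mathbb R^3\times\mathbb R^3$ that equals $1/\Delta(p,p')$ whenever $|p|,|p'|\le R+1$ and $\Delta(p,p')\ge\delta/2$. By Fourier inversion, there is a rapidly decreasing function $\Phi$ such that

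$$\big(\Psi(p_i,p_j)M_{ij}\big)_{ij}=\iint\Phi(\xi,\xi')\operatorname{diag}(e^{\mathrm i\xi\cdot p_i})\,M\operatorname{diag}(e^{\mathrm i\xi'\cdot p_j})\,d\xi\,d\xi'.$$

This matrix and its first three derivatives in $p$ are consequently bounded by $C\|M\|$, for every $m$.

Define $\Omega_{ij}=\Psi(p_i,p_j)(\tau_{ij}-\tau_{ji})$, and likewise $\widehat\Omega$. The chain rule gives the stated bounds. When $\|U-I\|$ and $\eta$ are small, both $p(U)$ and $\widehat p(U)$ are close to $p(I)$ in the maximum norm. By (9), we then have $\Delta_{ij}\ge\delta/2$ and $\Psi(p_i,p_j)=1/\Delta_{ij}$ for all $i\ne j$. ■

### C. Proof of Theorems 1 and 2

We give the argument for Theorem 2. Theorem 1 follows by dropping the hats and taking $S=I$ and $\eta=\sigma=0$.

By (1), we may assume $X^*=I$. Lemma 3(b) gives $\|S-I\|\le C\sigma$. Extend the iteration to all matrices $Y$ near $I$ by $\widehat{\mathcal A}(Y)=Y\exp\widehat\Omega(SY)$. For $\|Y-I\|\le\rho$ with $\rho$ small, Lemma 4 and $\Omega(I)=0$ give

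$$\|\widehat\Omega(SY)\|+\|\mathrm D\widehat\Omega(SY)-\mathrm D\Omega(I)\|\le C(\rho+\eta).\tag{13}$$

Hence $\|\mathrm D\widehat{\mathcal A}(Y)-\mathcal L\|\le C(\rho+\eta)$, where $\mathcal L\Xi=\Xi+\mathrm D\Omega(I)[\Xi]$. The operator $\mathcal L$ has norm at most $C$, and by Lemma 1 it vanishes on skew-symmetric matrices.

Let $X,X'\in\mathcal N_\rho$ and $\Xi=X-X'$. Orthogonality gives $X^\top\Xi+\Xi^\top X'=0$, so $\|\Xi+\Xi^\top\|\le2\rho\|\Xi\|$. It follows that $\|\mathcal L\Xi\|\le C\rho\|\Xi\|$. Integrating along the segment from $X'$ to $X$, we obtain

$$\|\widehat{\mathcal A}(X)-\widehat{\mathcal A}(X')\|\le C(\rho+\eta)\|X-X'\|.\tag{14}$$

For small $r$ and $\eta\le r$, the map is thus $\frac12$-Lipschitz on $\mathcal N_r$. By (12), $\|\widehat{\mathcal A}(I)-I\|\le C\sigma$. This is at most $r/2$ for small $r$, because $\sigma\le r/\log^4n$ and $n\ge r^{-2}$. So $\widehat{\mathcal A}$ maps $\mathcal N_r$ into itself.

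Banach's theorem now gives a unique fixed point $\widehat X\in\mathcal N_r$, and $\|\widehat X-I\|\le C\sigma$. Since $\widehat X^\top VA=\widehat X^\top S$, the error bound in (a) follows. Applying (14) with $X'=\widehat X$ and $\rho\le\|X-\widehat X\|+C\sigma$ proves (b), after decreasing $r$ if necessary.

By (13), $\|\widehat\Omega\|<1$ on $\mathcal N_r$. The fixed points there are therefore exactly the zeros of $\widehat\Omega$, which are the critical points.

Finally, let $\mathcal H$ be the Hessian at $\widehat X$ in the coordinates $(\Xi_{ij})_{i<j}$ of $\widehat X\exp\Xi$. Let $\mathcal D$ be the positive diagonal matrix with entries $\widehat\Delta_{ij}$. In these coordinates the derivative of $\widehat{\mathcal A}$ at $\widehat X$ is $I-\mathcal D^{-1}\mathcal H$, and its spectral radius is at most $\frac12$. Hence $\mathcal D^{-1/2}\mathcal H\mathcal D^{-1/2}$ is positive definite, and so is $\mathcal H$. ■

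**Corollary 1:** On the event of Theorem 2, with $r$ small enough, FastKICA started anywhere in $\mathcal N_r$ attains $\|X_k^\top VA-I\|\le C\sigma$ after

$$O\Big(\log\log n+\frac{\log m}{\log(1/\eta)}\Big)$$

iterations. This is $O(\log\log n)$ if $n\ge m^{2+\vartheta}$ for a fixed $\vartheta>0$.

*Proof:* Let $e_k=\|X_k-\widehat X\|$. With $C$ as in (10), take $8Cr\le1$ and $4C^2r\le1$. As long as $e_k>\eta$, we have $2Ce_k\le2^{-2^k}$. Afterwards, each step multiplies $e_k$ by at most $2C\eta\le\sqrt\eta$. The claim follows since $\eta/\sigma\le\sqrt m(\log n)^{c_0}$. ■

## V. Sharpness of the Finite-Sample Rate

We now take $\lambda=1$, and let every source equal $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. This law has zero skewness and zero excess kurtosis, and Theorem 2 applies with absolute constants.

**Theorem 3:** There are absolute constants $m_0,r',c',C>0$ such that, if $m\ge\max(m_0,\log n)$ and $\eta(\log n)^{c_0}\le r'$, then with probability at least $1-C/m^2$,

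$$\limsup_{O(m)\ni X\to\widehat X}\frac{\|\widehat{\mathcal A}(X)-\widehat X\|}{\|X-\widehat X\|}\ge c'\frac m{\sqrt n}.$$

In particular, no purely quadratic bound holds near $\widehat X$.

*Proof:* Let $\Xi$ be skew-symmetric with $\|\Xi\|=1$. By Lemma 4 and $\|S\widehat X-I\|\le C\sigma$, the limit of the ratio along $X=\widehat X\exp(\epsilon\Xi)$ is

$$\|\Xi+\mathrm D\widehat\Omega(I)[\Xi]\|+O(\sigma).\tag{15}$$

Put $q=s\odot s-\mathbf 1$, so that $\mathbb Eq_i=\mathbb Eq_is_i=0$ and $\mathbb Eq_i^2=2$. Appendix C shows that, uniformly in $\Xi$,

$$\mathrm D(\widehat\tau-\widehat\tau^\top)(I)[\Xi]=-\Delta_{12}\Xi+\kappa(N-N^\top)+O(\sigma+\eta^2),\tag{16}$$

where $\kappa\ne0$ is an absolute constant and $N=(\widehat{\mathbb E}-\mathbb E)[(q\odot\Xi^\top s)s^\top]$.

Suppose that the first row and column of $\Xi$ vanish. Then the first row of $N$ vanishes too. We examine the first column in (15). The derivative of the denominators contributes $O(\sigma)$, since $\|\widehat\tau(I)\|\le C\sigma$, and the denominators themselves lie in $[\delta/2,C]$. With $\mathbf e_1$ the first basis vector, (15) is therefore at least

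$$|N\mathbf e_1|/C-C(\sigma+\eta^2).\tag{17}$$

Define $M_{li}=\widehat{\mathbb E}[s_1(s_lq_i-q_ls_i)]$ for $l,i\ge2$, and $M_{li}=0$ otherwise. Choosing $\Xi=M/\|M\|$ gives

$$|N\mathbf e_1|\ge\frac{\mathbf 1^\top N\mathbf e_1}{\sqrt m}=\frac{\|M\|_{\rm F}^2}{2\sqrt m\,\|M\|}.$$

For fixed unit vectors $v,v'$, the quantity $v^\top Mv'$ is an average of centred variables of bounded sub-exponential norm. Bernstein's inequality and a net of the sphere give $\|M\|\le C\sqrt{m/n}$ with probability at least $1-e^{-m}$.

The variables $s_1(s_lq_i-q_ls_i)$, $2\le l<i$, are bounded, centred and uncorrelated, and each has variance $4$. Thus

$$\mathbb E\|M\|_{\rm F}^2=\frac{4(m-1)(m-2)}n,\qquad\operatorname{Var}\|M\|_{\rm F}^2\le C\Big(\frac{m^4}{n^3}+\frac{m^2}{n^2}\Big).$$

By Chebyshev's inequality, $\|M\|_{\rm F}^2\ge m^2/n$ with probability at least $1-C/m^2$. We conclude that $|N\mathbf e_1|\ge m/(C\sqrt n)$. On the other hand, $\sigma+\eta^2\le(\sqrt{2/m}+r')\,m/\sqrt n$. The first term of (17) therefore dominates for large $m_0$ and small $r'$. ■

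## VI. Conclusion

FastKICA has a basin of attraction whose spectral-norm radius does not shrink as sources are added. The basin persists on samples of nearly quadratic size. On such samples the algorithm reaches an error of order $\sqrt{(m+\log n)/n}$, and its worst-case one-step contraction factor near the limit is $m/\sqrt n$ up to logarithms.

The results remain local, so an initial estimate in $\mathcal N_r$ must be supplied. We have not optimised the exponent $c_0$, nor analysed the incomplete Cholesky approximation used in [5]. It would also be of interest to know whether fewer than $m^2$ samples suffice when the starting point is independent of the data.

## Appendix A: Population Estimates

We prove Lemma 2. The bound on $\mathbb Eh$ follows from the Cauchy–Schwarz inequality. Write $\tilde h=h-\mathbb Eh$, and let $\|\cdot\|_4$ denote the $L^4$ norm.

Let $s'$ be an independent copy of $s$, with expectation $\mathbb E'$, and put $d_l=(s_l'-s_l)\mathbb 1\{|s_l|\le|s_l'|\}$. The Efron–Stein inequality [16] bounds $\operatorname{Var}F$ by half the sum over $l$ of the mean squared change of $F$ when $s_l$ is replaced by $s_l'$. Since $s_l$ and $s_l'$ are exchangeable, it implies

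$$\operatorname{Var}F\le\sum_l\mathbb E(\nabla_lF)^2,\qquad\nabla_lF:=F(s+d_l\mathbf e_l)-F(s).\tag{18}$$

The advantage of this form is that $|d_l|\le2|s_l'|$, a bound independent of $s$.

For an elementary map $h$, put

$$\mu_i=\prod_j\big(1+|(\Xi_j^\top s)_i|\big),\qquad W_{il}=Q_{li}^2+\sum_j(\Xi_j)_{li}^2,\qquad\rho_l=(1+|s_l'|)^4.$$

We have $\mathbb E\rho_l^4\le C$, and the Marcinkiewicz–Zygmund inequality gives $\mathbb E\mu_i^4\le C$. The row and column sums of $W$ are at most $3\omega^2$, so $\|W\|\le3\omega^2$. With $J$ the Jacobian of $h$ at $s$, Taylor's formula gives

$$|\nabla_lh_i-d_lJ_{il}|\le C\rho_l\mu_iW_{il}.$$

The matrix $J$ is a sum of $Q^\top$ and the $\Xi_j^\top$, each multiplied on the left by a diagonal matrix whose $i$-th entry is bounded by $\mu_i$. Hence $\|\operatorname{diag}(\mu)^{-1}J\|\le3\omega$. For every vector $v$ that depends only on $s$, we conclude that

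$$\sum_l\mathbb E'\big[\rho_l^2(v\cdot\nabla_lh)^2\big]\le C\omega^4|\mu\odot v|^2,\qquad|\operatorname{diag}(\mu)^{-1}\nabla_lh|\le C\omega^2\rho_l.\tag{19}$$

For fixed $v$, (18) now gives $\operatorname{Var}(v\cdot h)\le C\omega^4|v|^2$. This proves the covariance bound.

Next let $F=\tilde h^\top B\tilde k$, so that

$$\nabla_lF=(B\tilde k)\cdot\nabla_lh+(B^\top\tilde h)\cdot\nabla_lk+(\nabla_lh)^\top B\,\nabla_lk.$$

By the second part of (19), the square of the last term is at most $C\omega^4\rho_l^2\sum_i\mu_i^2(B\nabla_lk)_i^2$. Apply the first part of (19) to each row of $B$ in this expression, and also to the first two terms of $\nabla_lF$. The Cauchy–Schwarz inequality then gives

$$\operatorname{Var}F\le C\omega^4\sum_i\big(\|(B\tilde k)_i\|_4^2+\|(B^\top\tilde h)_i\|_4^2\big)+C\omega^8\|B\|_{\rm F}^2.\tag{20}$$

Take $k=h$ and $B=vv^\top$ with $|v|=1$. Then $F=(v\cdot\tilde h)^2$, and we obtain $\|v\cdot\tilde h\|_4^4\le C\omega^4\|v\cdot\tilde h\|_4^2+C\omega^8$. Thus $\|v\cdot\tilde h\|_4\le C\omega^2$. Substituting this into (20) yields, for all $h,k,B$,

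$$\operatorname{Var}(\tilde h^\top B\tilde k)\le C\omega^8\|B\|_{\rm F}^2.$$

Finally, for a unit vector $v$,

$$v\cdot(h\odot B\tilde k)=(v\odot\mathbb Eh)^\top B\tilde k+\tilde h^\top\operatorname{diag}(v)B\,\tilde k.$$

Since $\|\operatorname{diag}(v)B\|_{\rm F}\le\|B\|$, this variable has variance at most $C\omega^8\|B\|^2$. As $\operatorname{Cov}(s,s)=I$, the bound on $T$ follows. ■

## Appendix B: Uniform Finite-Sample Estimates

We prove Lemma 3. Put $\varepsilon=m/\sqrt n\le1$, and recall that $n$ is large. The letter $c$ denotes absolute constants. The letter $\Lambda$ denotes a quantity $C(\omega\log n)^c$, and may be enlarged finitely many times.

### A. Reduction to Bounded Sources and a Net

Clip each source to $[-R,R]$, where $R=K\log^2n$. A given entry changes with probability at most $2e^{-\log^2n}$. The sample is therefore unchanged with probability at least $1-n^{-2}$. The integrands in (11) are bounded by fixed polynomials in $m$ and $|s|$, uniformly in $\omega$. By the Cauchy–Schwarz inequality, clipping changes the population quantities by at most $C/n$.

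We may thus work with the clipped law, on the cube $[-R,R]^m$. Its coordinates are independent, and $|\mathbb Es|\le1$.

For both choices of $P$, the quantities (11) are now bounded by $Cn^c$. They are also $Cn^c$-Lipschitz in the $O(m^2)$ parameters of $h$, $k$ and $B$. The first fact settles the case $\omega>n$, for $c_0$ large enough. By the second, it suffices to consider integers $\omega\le n$ and parameters in a net of cardinality $\exp(Cm^2\log n)$.

Apart from the common event (23) below, we shall bound the deviations at each net point by $\Lambda\varepsilon$, with failure probability $Ce^{-x}$ for $x=C'm^2\log n$. A union bound with $C'$ large then proves part (a).

### B. Stable Maps

Call a map $g$ from the cube to $\mathbb R^m$ or $\mathbb R$ *$L$-stable* if, for all $s,s'$ in the cube, the matrix $D$ with columns $g(s^{(l)})-g(s)$ satisfies $\|D\|\le L$. Here $s^{(l)}$ is $s$ with its $l$-th entry replaced by $s_l'$. The identity is $2R$-stable, and $Bg$ is $\|B\|L$-stable.

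Let $g,g'$ be $L$-stable. Let $\psi$ have first and second partial derivatives bounded by $M$ on a rectangle containing the ranges of all $(g_i,g_i')$. Then $\psi(g,g')$ is $CM(L+L^2)$-stable. Indeed, the first-order Taylor terms are bounded diagonal matrices times $D$ and $D'$. The remainder is bounded entrywise by $CM(D_{il}^2+D_{il}'^2)$, and the row and column sums of this matrix are at most $CML^2$.

We use the following inequality of Boucheron, Lugosi and Massart [17]. If $s$ has independent coordinates and $\sum_l\mathbb E'(F(s)-F(s^{(l)}))_+^2\le L^2$ almost surely, then

$$\Pr(F>\mathbb EF+z)\le e^{-z^2/4L^2}\qquad(z>0).$$

By the subgradient inequality, this applies to every convex $1$-Lipschitz function of an $L$-stable map. In particular, linear functionals of stable maps are sub-Gaussian, and products of two of them are sub-exponential. Bernstein's inequality and $\frac14$-nets of the sphere [18] then show that, for $x\ge m$ and with probability at least $1-Ce^{-x}$,

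$$|\widehat{\mathbb E}g-\mathbb Eg|\le CL\sqrt{\frac xn},\qquad\|\widehat{\operatorname{Cov}}(g,g')-\operatorname{Cov}(g,g')\|\le CL^2\Big(\sqrt{\frac xn}+\frac xn\Big).\tag{21}$$

We also have $\|\operatorname{Cov}(g,g)\|\le CL^2$.

### C. Clipping a Stable Map

Let $g$ be $L$-stable, with $L\ge1$ and $|\mathbb Eg|_\infty\le L$. Choose a smooth function $\chi$ with $\chi(z)=z$ for $|z|\le L\log n$, such that $|\chi|\le2L\log n$, $0\le\chi(z)/z\le1$ and $|\chi'|,|\chi''|\le C$. Both $\chi(g)$ and the excess $e_g=g-\chi(g)$ are $CL^2$-stable.

The sub-Gaussian bound gives $\Pr(e_g\ne0)\le n^{-10}$ and $\mathbb E|g|^4\le Cm^2L^4$. Hence $\mathbb E|e_g|^2\le CL^2/n$. The tail bound for the convex function $|e_g|$ of $e_g$ then gives $\mathbb E\exp(2|e_g|^2/CL^4)\le4$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(|e_g|^2/CL^4)\le1+2n^{-5}$. Multiplying over the $n$ samples and using Markov's inequality, we get

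$$\Pr\big(\widehat{\mathbb E}|e_g|^2>CL^4x/n\big)\le2e^{-x}.\tag{22}$$

Apply this to the scalar maps $v\cdot s$, with $L=2R$, $x=Cm\log n$ and $v$ in an $n^{-c}$-net of the unit ball. With probability at least $1-n^{-2}$, for both choices of $P$,

$$\sup_{|v|\le1}\mathbb E_P\,e_{v\cdot s}^2\le\Lambda m/n.\tag{23}$$

### D. Proof of Part (a)

Fix a net point. We use (21) and (22) a bounded number of times, with $x=C'm^2\log n$.

Call a map *tame* if it is $\Lambda$-stable and its entries are bounded by $\Lambda$. The identity and the cosine factors are tame, as are entrywise products of tame maps. Call a map $e$ *small* if $|e|\le\Lambda\sqrt m$ on the cube and $\mathbb E_P|e|^2\le\Lambda\varepsilon^2$ for both choices of $P$. Smallness is preserved by sums, by multiplication by $B$, and by entrywise multiplication by a tame map.

Each factor $\Xi_j^\top s$ is the sum of a tame map and an excess $e_j$. The entries of $e_j$ obey (23), so $e_j$ is small. An elementary map is therefore a tame map plus a small map, together with a term $\xi=\cos(Q^\top s+\theta\mathbf 1)\odot e_1\odot e_2$ if its degree is two. For unit $v$, (23) gives

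$$\mathbb E_P\sum_i|v_ie_{1,i}e_{2,i}|\le\Lambda m^{3/2}/n.\tag{24}$$

Consider the means and covariances in (11). The tame parts deviate by at most $\Lambda\varepsilon$, by (21). Terms containing a small map are themselves at most $\Lambda\varepsilon$, by the Cauchy–Schwarz inequality. The term $\xi$ is paired only with $s$ or with a map of degree zero, and both have length at most $\Lambda\sqrt m$. By (24), it contributes at most $\Lambda\varepsilon^2$. This proves the first three bounds.

For the fourth, note that

$$\widehat T(h,k;B)=\widehat{\operatorname{Cov}}\big(h\odot B(k-\mathbb Ek),s\big)-\operatorname{diag}\big(B(\widehat{\mathbb E}k-\mathbb Ek)\big)\widehat{\operatorname{Cov}}(h,s).\tag{25}$$

The last term has norm at most $\Lambda\varepsilon$, by the bounds just proved.

Let $k^\circ$ be the tame part of $k$. The map $B(k^\circ-\mathbb Ek^\circ)$ is centred and $\Lambda$-stable, and has length at most $\Lambda\sqrt m$. By (22), it too is a tame map plus a small map. The constant vector $\mathbb E(k-k^\circ)$ is small. Since the degrees of $h$ and $k$ sum to at most two, expanding $h\odot B(k-\mathbb Ek)$ produces a tame map, a small map, and a bounded number of terms $\xi$ of the following kinds:

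1. $|\xi|\le\Lambda|e||e'|$, with $e$ and $e'$ small;
2. $|\xi_i|\le|e_{1,i}e_{2,i}|\,|e|$ for all $i$, with $e$ small.

The tame and small maps are handled as before. For the other terms, let $v$ be a unit vector and put $Z=|v\cdot\xi|$. We claim that

$$\mathbb E_PZ\le\Lambda\varepsilon^2,\qquad\mathbb E_PZ^2\le\Lambda m\varepsilon^2.$$

For the first kind, both bounds follow from the definition of smallness. For the second kind, the first bound follows from (24), and the second from $Z\le\Lambda m|v\odot e_1|$ and (23).

For unit $v'$, we have $|v'\cdot(s-\mathbb E_Ps)|\le\Lambda+|e_{v'\cdot s}|$, because $|\mathbb E_Ps|\le\Lambda$. A further use of (23) gives

$$|v^\top\operatorname{Cov}_P(\xi,s)v'|\le\Lambda\varepsilon^2+\Lambda\sqrt m\,\varepsilon\sqrt{m/n}\le\Lambda\varepsilon^2.$$

This proves (a).

### E. Proof of Part (b)

For unit $v$, put $Z=(v\cdot(s-\mathbb Es))^2$. The Marcinkiewicz–Zygmund inequality gives $\mathbb EZ^4\le C$, and stability gives $\mathbb EZ^j\le j!(CR^2)^j$. Hence, for $j\ge2$,

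$$\mathbb EZ^j\le(\mathbb EZ^4\,\mathbb EZ^{2j-4})^{1/2}\le Cj!(CR^2)^{j-2}.$$

Under this moment condition, Bernstein's inequality [16] gives $|\widehat{\mathbb E}Z-\mathbb EZ|\le C(\sqrt{x/n}+R^2x/n)$ with probability at least $1-2e^{-x}$. Take $x=C(m+\log n)$ and a net of the sphere, and use (21) for the sample mean. With probability at least $1-Cn^{-2}$, we obtain $\|\widehat\Sigma-I\|\le C(\sigma+R^2\sigma^2)\le C\sigma$.

The map $f_t(s)$ is $3$-stable for every $t$, since its matrix $D$ is diagonal. Integrating the tail bound (21) shows that $\|\widehat\Gamma_{t,u}(I)\|$ has $L^{2\log n}$ norm at most $C\sigma$, uniformly in $t$ and $u$. By Minkowski's inequality, the same holds for $(\mathbb E_{t,u}\|\widehat\Gamma_{t,u}(I)\|^2)^{1/2}$. Markov's inequality gives the remaining claim with failure probability $n^{-2}$.

The failure probabilities sum to at most $Cn^{-2}\le1/n$. ■

## Appendix C: Evaluation of the Empirical Derivative

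We derive (16) on the event of Lemma 3. Since the sources are bounded, (21) allows us to assume also that $|\widehat{\mathbb E}s|\le C\sigma$, at a cost of $Cn^{-2}$ in probability. Diagonal matrices cancel in (16), so we discard them. We also suppress polynomial factors in $t,u$ from the error terms, since they integrate to constants.

Put $z=\Xi^\top s$, $h=f_t'(s)$, $k=f_u(s)$ and $\tilde f_t=f_t(s)-\mathbb Ef_t(s)$. The functions $a$, $b$ and $G$ of Lemma 1 no longer depend on the indices, and $\mathrm D\Gamma[\Xi]=G\Xi^\top$ by (8).

The terms of $\mathrm D\widehat\tau(I)[\Xi]$ in which $\widehat\Gamma$ is not differentiated are $O(\sigma)$, by Lemma 3(b). The term $(\widehat T-T)(h,k;\mathrm D(\widehat\Gamma-\Gamma)[\Xi])$ is $O(\eta^2)$. Using (8) again,

$$\mathrm D(\widehat\tau-\tau)[\Xi]=2\mathbb E_{t,u}\Big[(\widehat T-T)(h,k;G\Xi^\top)+a(t)b(u)\,\mathrm D(\widehat\Gamma-\Gamma)[\Xi]\Big]+O(\sigma+\eta^2).$$

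We next remove the empirical centring, which produces three corrections.

- In $\mathrm D\widehat\Gamma$, the correction consists of products of two deviations of means, and is $O(\eta^2)$.
- The last term of (25) is diagonal up to $O(\eta^2)$, because $\operatorname{Cov}(h,s)$ is diagonal.
- The first term of (25) contains $\widehat{\mathbb E}[h\odot\Xi^\top\tilde f_u]\,\widehat{\mathbb E}s^\top$. The first factor has population value zero, and its entries are $O(\eta)$ by Lemma 3(a). The product is $O(\sqrt m\,\eta\sigma)=O(\eta^2)$.

Up to $O(\sigma+\eta^2)$, the matrix $\mathrm D(\widehat\tau-\tau)[\Xi]$ therefore equals

$$2\mathbb E_{t,u}(\widehat{\mathbb E}-\mathbb E)\Big[G\,(f_t'(s)\odot\Xi^\top\tilde f_u)s^\top+a(t)b(u)\big\{(f_t'(s)\odot z)\tilde f_u^\top+\tilde f_t(f_u'(s)\odot z)^\top\big\}\Big].$$

For the three-point law,

$$a(t)=\frac{t(2+\cos\sqrt3t)}3,\qquad b(t)=\frac{\sin\sqrt3t}{\sqrt3}.$$

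Both $G$ and $a(t)b(u)$ are odd in each variable, so only the odd parts of the features survive integration. On the support of $s$, the parts of $\tilde f_t$ and $f_t'(s)$ that are odd in $t$ equal $b(t)s$ and $a(t)\mathbf 1+d(t)q$ respectively, where $d(t)=a(t)-t$.

The terms free of $q$ are multiples of $\Xi^\top(\widehat{\mathbb E}ss^\top-I)$ or of its transpose, and are $O(\sigma)$. The other terms sum to

$$2\big(2\zeta\langle a,d\rangle-\gamma\langle b,d\rangle\big)N+2\gamma\langle b,d\rangle N^\top.$$

Subtracting the transpose and using (7) gives (16), with $\kappa=4(\zeta\langle a,d\rangle-\gamma\langle b,d\rangle)$. Writing $x=e^{-3/2}$, the Gaussian integrals are

$$\zeta=\frac{1-x^4}6,\qquad\gamma=\frac{2x+x^4}3,\qquad\langle b,d\rangle=\frac{x^4-x}3,\qquad\langle a,d\rangle=-\frac{3+4x+11x^4}{18}.$$

Thus $\zeta\langle a,d\rangle<-0.036$ and $\gamma\langle b,d\rangle>-0.012$, so $\kappa<0$. ■
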